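# Least-Cost Placement of Heterogeneous Grid-Forming Devices From Passivity Indices: Approximation Guarantees Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—The support that a grid-forming (GFM) device gives to grid-following (GFL) converters can be summarized by a frequency-dependent passivity index. This paper asks which devices should be bought, and at which buses, so that these indices certify small-signal stability at least cost. We consider inductive networks with an infinite bus and index bounds on $F$ frequency bands, with any other frequencies certified separately. Candidates have arbitrary sites, sizes and costs, and nonnegative index bounds in the bands. We give a randomized polynomial-time algorithm whose output always satisfies the certificate and whose expected cost is $O(\log 2F)$ times the minimum. This factor does not depend on the number of buses or devices, and no stability margin is given up. Achieving the factor $(1-\eta)\ln F$ is NP-hard for every fixed $\eta>0$, even with identical candidates. If the candidates use $T$ control types, a second algorithm removes the dependence on $F$. Its expected cost is $O(T/\varepsilon)$ times the minimum cost of meeting a demand for support that is larger by a fraction $\varepsilon$.

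## I. Introduction

GFL converters can oscillate when the grid at their terminals is weak. A standard remedy is to install GFM converters or synchronous machines. These devices are expensive, come in discrete units, and differ in their dynamics. A planner must therefore decide how many to buy, of which kind, and where.

Existing placement studies largely rely on static measures of grid strength. The generalized short-circuit ratio leads to an eigenvalue problem, which is treated by a greedy heuristic in [1] and used for capacity estimates in [2]. Fault-level requirements lead to programs with binary variables [3].

Luo *et al.* [4] recently showed that the contribution of a GFM device to grid strength can be bounded through its passivity index, which can be measured on a black box. They also found that the ranking of devices changes with frequency: their synchronous generator is the best device in one range and worse than the converters in another. Their method evaluates a given set of devices. Choosing that set means satisfying one matrix inequality per frequency band with a single discrete decision.

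Available algorithms do not settle this problem. With one band and ideal voltage sources, it is already NP-hard, and the relevant eigenvalue is not submodular [5]. The submodular reformulation in [6] gives an instance-dependent bound. Randomized rounding of semidefinite covering programs loses the logarithm of the matrix dimension [7]. Subgraph sparsification [8] avoids that logarithm for one inequality, but it reweights the selected terms and loses part of the eigenvalue. Here the device sizes are fixed, and a smaller eigenvalue may void the certificate.

This paper determines the approximability of the problem up to a constant factor. We assume an inductive network with an infinite bus, nonnegative index bounds for the candidates in $F$ bands, and a separate certificate at any remaining frequencies. Theorem IV.4 meets all $F$ inequalities at $O(\log 2F)$ times the minimum cost, in expectation, on every network. Theorem VI.1 gives a matching hardness bound. Theorem V.3 replaces the factor by $O(T/\varepsilon)$ when there are $T$ control types and the benchmark must carry a reserve $\varepsilon$. To our knowledge, these are the first guarantees for this problem that are independent of network size. The constants are large and have not been optimized.

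The method credits each device only with the support that the surrounding network can absorb, and computes this credit together with the allocation. A fractional allocation then yields either a valid plan or an inequality that it violates, in the manner of knapsack-cover inequalities [9]. The rounding bounds each device's purchase probability, as quasi-uniform sampling does for geometric covering [10]. For a single control type, two tests per device turn out to control all frequencies together.

Section II gives the model and the placement problem. Section III collects three network inequalities. Sections IV and V prove the two guarantees. Section VI presents examples that show their limits, and Section VII concludes.

## II. System Modeling and Problem Formulation

### A. Modeling of Converter and Network Dynamics

We use the model of [4], [11]. An inductive network with $n$ buses and an infinite bus is described by a **grounded Laplacian** $Q$. This is a symmetric positive definite matrix with nonpositive off-diagonal entries and $Q\mathbf 1\ge0$. Inequalities $\ge$ are entrywise, and $\succeq$ is the semidefinite order.

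A device $d$ has a capacity $S_d>0$ and a rescaled admittance

$$\widetilde Y_d(s)=Y_d(s)\begin{bmatrix}s&-\omega_0\\ \omega_0&s\end{bmatrix}\in\mathcal{RH}_\infty^{2\times2}.$$

Its **passivity index** at $\omega$ is the smallest eigenvalue of the Hermitian part of $\widetilde Y_d(j\omega)$.

Let $e_d$ be the unit vector of the bus of $d$. Several devices may share a bus. For a vector $v$ or matrix $G$ indexed by buses, write $v_d=e_d^\top v$ and $G_{dd'}=e_d^\top Ge_{d'}$. For numbers $\gamma_d$ attached to devices, write

$$[\gamma]_X=\sum_{d\in X}\gamma_de_de_d^\top,\qquad \gamma(X)=\sum_{d\in X}\gamma_d .$$

The subscript is omitted when $X$ is the whole domain of $\gamma$.

Some devices already exist. A **portfolio** $P$ is a subset of a finite set $\mathcal D$ of candidates, with costs $\kappa_d>0$. Let $Y_P(s)$ be the sum of $S_de_de_d^\top\otimes\widetilde Y_d(s)$ over the existing devices and $P$. The system is stable if $\det(Q\otimes I_2+Y_P(s))$ has no zero in the closed right-half plane, including infinity.

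### B. Stability Certificate From Declared Indices

Let $\Omega_1,\dots,\Omega_F$ be disjoint frequency intervals with nonempty interiors. Each device declares a lower bound on its index in each band. For candidate $d$, let $b_{q,d}$ be its capacity times its bound in band $q$. Let the diagonal matrix $D_q$ collect the same products for the existing devices, and put $Z_q=Q+D_q$. The entries of $D_q$ may have either sign. We call $P$ **admissible** if

$$Z_q+[b_q]_P\succ0,\qquad q=1,\dots,F. \tag{1}$$

If all GFL converters declare the bound $-a$, a Schur complement turns (1) into the requirement that the grid-strength bound $\alpha_{\rm LB}$ of [4] be valid and exceed $a$.

**Assumption 1.** For $\omega\in[0,\infty]$ outside the bands, $Q\otimes I_2+\tau Y_P(j\omega)$ is nonsingular for all $\tau\in[0,1]$ and all $P$.

This holds, for example, if all devices jointly meet the small-phase condition of [11] at those frequencies. It is void if the bands cover $[0,\infty]$.

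**Lemma II.1 (Meaning of Admissibility).** *Under Assumption 1, every admissible portfolio gives a stable system. Conversely, suppose that a matrix in (1) has a negative eigenvalue. Then the system is unstable for some devices that obey all declared bounds and have positive indices outside the bands.*

*Proof.* In band $q$, the Hermitian part of $Q\otimes I_2+\tau Y_P(j\omega)$ is at least

$$\big((1-\tau)Q+\tau(Z_q+[b_q]_P)\big)\otimes I_2\succ0.$$

With Assumption 1, no zero crosses the boundary of the right-half plane as $\tau$ goes from $0$ to $1$. There is no zero at $\tau=0$.

Conversely, let $N=Z_q+[b_q]_P$ have a negative eigenvalue. Take $\omega_q$ interior to $\Omega_q$ and $K>0$ larger than all declared bounds. Give a device with bound $a$ in band $q$ the rescaled admittance

$$\big(K-(K-a)g(s)\big)I_2,\qquad g(s)=\frac{\zeta s}{s^2+\zeta s+\omega_q^2}.$$

The real part of $g(j\omega)$ lies in $[0,1]$ and tends to zero uniformly outside $\Omega_q$ as $\zeta\downarrow0$. Hence the index requirements hold for small $\zeta>0$.

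The characteristic matrix is $(X-g(s)(X-N))\otimes I_2$, where $X=Q+K\sum_dS_de_de_d^\top\succ0$. The matrix $X^{-1}N$ has an eigenvalue $-\lambda<0$. The determinant therefore vanishes at the roots of $s^2-\lambda\zeta s+\omega_q^2$, which have positive real parts. ∎

### C. The Placement Problem

Define

$$\mathrm{OPT}=\min\{\kappa(P):P\text{ is admissible}\}. \tag{2}$$

Apart from singular boundary cases, this is the least cost at which the declared bounds alone guarantee stability. The data in (1) and (2) are rational, and running times refer to their bit length.

**Assumption 2.** All $b_{q,d}$ are nonnegative, and some portfolio is admissible.

**Remark II.2.** A negative candidate bound can be charged to $D_q$ whether or not the device is bought. This is safe but conservative. Section VI-C shows that some restriction on signs is unavoidable.

## III. Network Inequalities

This section introduces the effective support of a device and the inequalities used later.

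### A. Effective Support

A **Stieltjes matrix** $A$ is symmetric positive definite with nonpositive off-diagonal entries. Its inverse $G$ has the following standard properties [12].

- **(P1)** We have $G\ge0$. The entries $G_{il}$ and ratios $G_{il}/G_{ll}$ do not increase when a nonnegative diagonal matrix is added to $A$. The same holds when buses other than $l$ are *grounded*, meaning that their rows and columns are deleted and the inverse is padded with zeros.
- **(P2)** If $v\ge0$ on a set of buses and $Av\ge0$ on the others, then $v\ge0$. In particular, $w\le A\mathbf 1$ implies $Gw\le\mathbf 1$.
- **(P3)** If $\gamma\ge0$ and $\sum_{d'\in V}G_{dd'}\gamma_{d'}\le\delta$ for all $d\in V$, then $[\gamma]_V\preceq\delta A$.

The ratios in (P1), for $i\ne l$, are obtained by applying the inverse of $A$ with bus $l$ deleted to the nonnegative vector $(-A_{il})_i$. Property (P3) is the row-sum bound on a spectral radius.

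Given $b\ge0$, define the **effective support** of device $d$ in $A$ by

$$c_d(A)=\frac{b_d}{1+b_dG_{dd}}.$$

It is the series combination of the device and the network seen from its bus. It is nondecreasing in $A$ and in $b_d$, and

$$c_d(A)\le\min\{b_d,1/G_{dd}\}\le2c_d(A). \tag{3}$$

Write $G_P=(A+[b]_P)^{-1}$. The Sherman–Morrison formula gives

$$G_{\{d\}}=G-c_d(A)Ge_de_d^\top G,\qquad b_dG_{\{d\}}e_d=c_d(A)Ge_d. \tag{4}$$

### B. Three Inequalities

The first inequality expresses diminishing returns, a known feature of inverse Laplacians (compare [13]).

**Lemma III.1 (Subadditivity).** *If $A$ is a Stieltjes matrix and $w\ge0$, then*

$$w^\top Gw-w^\top G_Pw\le\sum_{d\in P}c_d(A)(Gw)_d^2 .$$

*Proof.* Add the devices one at a time. If the current inverse is $G'$, adding $d$ lowers $w^\top G'w$ by

$$\frac{b_d(G'_{dd})^2}{1+b_dG'_{dd}}\left(\frac{(G'w)_d}{G'_{dd}}\right)^2 .$$

By (P1), neither factor exceeds its value at $G'=G$. ∎

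The second uses a leave-one-out argument of the kind found in matrix sampling [14].

**Lemma III.2 (Random Portfolios).** *Let $A$ be a grounded Laplacian. Let $P\subseteq U$ contain each $d\in U$ independently with probability $p_d$. Then, for every bus $i$,*

$$\mathbb E\sum_{d\in U}(G_P)_{id}\,p_d\,c_d(A)\le1 .$$

*Proof.* By (P2), (4) and the monotonicity of $c_d$,

$$1\ge\sum_{d\in P}(G_P)_{id}b_d\ge\sum_{d\in P}(G_{P\setminus\{d\}})_{id}\,c_d(A).$$

The set $P\setminus\{d\}$ is independent of the event $d\in P$. Take expectations and use $G_{P\setminus\{d\}}\ge G_P$. ∎

The third is a discrete form of Maz'ya's capacitary inequality, proved by his truncation method [15].

**Lemma III.3 (Energy Test).** *Let $A$ be a grounded Laplacian and $\gamma\ge0$. Suppose that*

$$\sum_{d,d'\in X}\gamma_dG_{dd'}\gamma_{d'}\le a\,\gamma(X)\quad\text{for every }X\subseteq V.$$

*Then $[\gamma]_V\preceq12aA$.*

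*Proof.* Replacing $f$ by $|f|$ does not increase $f^\top Af$, so it suffices to test vectors $f\ge0$. For $k\in\mathbb Z$, put

$$f^k=\min\{(f-2^{k-1})_+,\,2^{k-1}\},\qquad X_k=\{d\in V:f_d\ge2^k\}.$$

The layers $f^k$ sum to $f$ and are nonnegative, nondecreasing functions of $f$. Hence $(f^k)^\top Af^l\ge0$, and $\sum_k(f^k)^\top Af^k\le f^\top Af$.

Cauchy–Schwarz and the hypothesis give

$$\big(2^{k-1}\gamma(X_k)\big)^2=\Big(\sum_{d\in X_k}\gamma_df^k_d\Big)^2\le a\,\gamma(X_k)\,(f^k)^\top Af^k .$$

Therefore $\sum_{d\in V}\gamma_df_d^2\le\sum_k3\cdot4^k\gamma(X_k)\le12a\,f^\top Af$. ∎

## IV. Placement Without Loss of Stability Margin

We first compute a cheap fractional allocation that respects the effective supports. We then round it. Assumption 2 holds throughout.

### A. A Self-Consistent Fractional Allocation

For positive weights $y_d$, let $P_0=\{d:y_d\ge1/12\}$ and $U=\mathcal D\setminus P_0$. We say that $y$ **covers** band $q$ if there is $\gamma_q\ge0$ on $U$ with

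$$A_q:=Z_q+[b_q]_{P_0}+2[\gamma_q]\succ0,\qquad \gamma_{q,d}\le\tfrac32y_d\,c_d(A_q)\quad(d\in U). \tag{5}$$

Here $c_d$ is formed with $b_q$. Note that (5) implies $\gamma_{q,d}\le b_{q,d}/8$.

**Lemma IV.1 (Coverage or a Violated Inequality).** *Given $y>0$ and a band, one can compute in polynomial time either a solution of (5), or a vector $a\in[0,1]^{\mathcal D}$ such that*

$$a^\top y\le8,\qquad a(P)\ge1\ \text{ for every admissible }P. \tag{6}$$

*Proof.* Drop the index $q$. Choose $\sigma>0$ such that $Z+[b]_P\succeq2\sigma I$ for all admissible $P$. If $\Delta$ is a common denominator of the data and $\Lambda\ge1$ bounds the norms of these matrices, their determinants show that $2\sigma=\Delta^{-n}\Lambda^{1-n}$ suffices.

Start with $\gamma=b$ on $U$, and maintain

$$A=Z+[b]_{P_0}+2[\gamma],\qquad W=[\gamma]+\sigma I .$$

Initially $A\succ W$, since $\mathcal D$ is admissible. While $A\succ W$ and some $d$ has $\gamma_d>\frac32y_dc_d(A)$, multiply that $\gamma_d$ by $2/3$.

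Two relations hold throughout:

$$A\succ\tfrac12W,\qquad\gamma_d\ge y_dc_d(A)\quad(d\in U). \tag{7}$$

Both hold initially. The first persists because the value of $A-\frac12W$ after a step dominates the value of $A-W$ before it. The second persists because no $c_d(A)$ increases. By (7), device $d$ is reduced at most $\log_{3/2}((1+2b_d/\sigma)/y_d)$ times, so the loop ends in polynomial time.

If it ends with $A\succ W$, then (5) holds. Otherwise, Gaussian elimination finds $v\ne0$ with

$$v^\top Av\le m:=v^\top Wv.$$

Replacing $v$ by $|v|$, we may assume $v\ge0$. Put $w=Wv$, $G=A^{-1}$ and $u=Gw$. Since $m^2=(v^\top w)^2\le(v^\top Av)(w^\top Gw)$, we have $w^\top Gw\ge m$.

For admissible $P$, we have $A+[b]_{P\cap U}\succeq2W$, so $w^\top G_{P\cap U}w\le m/2$. Lemma III.1 gives

$$\sum_{d\in P\cap U}c_d(A)u_d^2\ge m/2 .$$

On the other hand, (7) gives $\|W^{1/2}GW^{1/2}\|\le2$ and

$$\sum_{d\in U}y_dc_d(A)u_d^2\le u^\top Wu\le4m .$$

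Thus (6) holds with $a_d=\min\{1,\,2c_d(A)u_d^2/m\}$ on $U$ and $a_d=0$ on $P_0$. ∎

A multiplicative update [16] turns these inequalities into an allocation.

**Lemma IV.2 (A Cheap Covering Allocation).** *Suppose that the empty portfolio is not admissible. In polynomial time one can discard some candidates and find, on the rest, a vector $y>0$ that covers all bands, the corresponding $\gamma_q$, and such that $\kappa^\top y\le128\,\mathrm{OPT}$.*

*Proof.* Try $B=2^l\min_d\kappa_d$ for $l=0,1,\dots$ until a trial succeeds. In a trial, discard the candidates that cost more than $B$, and skip the trial if the remaining set is not admissible. Let $N$ candidates remain, and put

$$k_d=\tfrac12\Big(\frac{\kappa_d}{B}+\frac1N\Big),\qquad y_d=\frac{32}{Nk_d}.$$

Apply Lemma IV.1 to every band. If all are covered, the trial succeeds. Otherwise take a returned vector $a$, multiply each $y_d$ by $1+a_d/(2Nk_d)$, and rescale so that $k^\top y=32$. Repeat, allowing at most $8N\ln N$ updates.

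Suppose $B\ge\mathrm{OPT}$. An optimal portfolio $P^*$ then survives, and $k(P^*)\le1$. Consider

$$\Psi=\sum_{d\in P^*}k_d\ln(k_dy_d).$$

By (6), rescaling divides $y$ by at most $1+1/(8N)$. Since $\ln(1+z)\ge z/2$ on $[0,1]$, each update raises $\Psi$ by at least

$$\frac{a(P^*)}{4N}-\frac1{8N}\ge\frac1{8N}.$$

Each $k_dy_d$ starts at $32/N$ and never exceeds $32$, so $\Psi$ can rise by at most $\ln N$. The trial therefore succeeds.

The first successful trial has $B\le2\,\mathrm{OPT}$, and $\kappa^\top y\le2B\,k^\top y=64B$. Throughout, $y_d\ge32/N^2$. The vectors $a$ are computed from the data and polynomially bounded powers of $2/3$, so all numbers have polynomial length. ∎

### B. Rounding the Allocation

Independent sampling at a fixed rate will fail somewhere in a large network. We therefore sample again, at a doubled rate, only among the devices whose allocated support has not yet been replaced.

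Fix weights $x_d>0$ on $U$ and a family of triples $(A,b,\gamma)$ with $A\succ0$ and $b,\gamma\ge0$. An **$(L,\theta)$-round** takes any $\delta\in(0,1/8]$ and any set $U'\subseteq U$ on which $Lx_d<\delta$. It draws subsets $P',V\subseteq U'$ such that

$$\Pr(d\in P')\le\frac{Lx_d}{\delta},\qquad\Pr(d\notin V)\le\frac14\qquad(d\in U'), \tag{8}$$

and, for every outcome and every triple,

$$[\gamma]_V\preceq\delta A+\theta[b]_{P'}. \tag{9}$$

**Lemma IV.3 (Iterated Rounds).** *Using $O(\log(2+1/\min_dx_d))$ calls to an $(L,\theta)$-round with $L\ge1$, one obtains $P\subseteq U$ with $\Pr(d\in P)\le16Lx_d$. For every outcome and every triple,*

$$[\gamma]_{U\setminus P}\preceq\tfrac14A+\theta[b]_P .$$

*Proof.* At step $r=1,2,\dots$, put $\delta_r=2^{-r-2}$. Buy every remaining device with $Lx_d\ge\delta_r$. Run the round on the others, and buy $P'$. Remove all bought devices and the set $V$. Nothing remains once $\delta_r\le L\min_dx_d$.

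A device reaches step $r$ with probability at most $4^{1-r}$. Its purchase probability is therefore at most

$$\sum_{r\ge1}4^{1-r}Lx_d/\delta_r=16Lx_d.$$

Each device that is not bought belongs to one of the sets $V$. The sets $P'$ are disjoint, and $\sum_r\delta_r=1/4$. Summing (9) proves the claim. ∎

**Theorem IV.4 (Placement Guarantee Independent of Network Size).** *Let $Z_1,\dots,Z_F$ be symmetric matrices with nonpositive off-diagonal entries, and let Assumption 2 hold. A randomized polynomial-time algorithm returns a portfolio $P$ that always satisfies (1) and has*

$$\mathbb E\,\kappa(P)\le6144\,\lceil\log_2(4F)\rceil\,\mathrm{OPT}.$$

*In the model of Section II, under Assumption 1, the resulting system is stable.*

*Proof.* Return the empty portfolio if it is admissible. Otherwise take $y,P_0,U,A_q,\gamma_q$ from Lemma IV.2. Put $x=\frac32y$ and $\ell=\lceil\log_2(4F)\rceil$. We construct a $(2\ell,1/8)$-round for the triples $(A_q,b_q,\gamma_q)$.

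We may assume that each $A_q$ is a grounded Laplacian. Indeed, $u=A_q^{-1}\mathbf 1$ is positive, and $\operatorname{diag}(u)A_q\operatorname{diag}(u)$ is a grounded Laplacian. This congruence multiplies $b_{q,d}$, $\gamma_{q,d}$ and $c_d(A_q)$ by $u_d^2$ and preserves (9).

Draw $\ell$ independent samples from $U'$, each with probabilities $p_d=2x_d/\delta<1$. Let $P'$ be their union. Let $V$ consist of the $d\in U'$ such that

$$\sum_{d'\in U'}\big((A_q+[b_q]_{P'})^{-1}\big)_{dd'}\,\gamma_{q,d'}\le\delta\quad\text{for all }q. \tag{10}$$

Fix $d$ and $q$. With one sample in place of $P'$, the sum has mean at most $\delta/2$, by (5) and Lemma III.2. It exceeds $\delta$ with probability at most $1/2$. By (P1), the union fails only if all samples fail. Hence $\Pr(d\notin V)\le F2^{-\ell}\le1/4$, and (8) holds. By (P3), condition (10) gives $[\gamma_q]_V\preceq\delta(A_q+[b_q]_{P'})$, which implies (9).

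Let $P_1$ be the output of Lemma IV.3. Since $\gamma_q\le b_q/8$,

$$[\gamma_q]=[\gamma_q]_{U\setminus P_1}+[\gamma_q]_{P_1}\preceq\tfrac14\big(A_q+[b_q]_{P_1}\big).$$

For $P=P_0\cup P_1$, it follows that

$$Z_q+[b_q]_P=A_q+[b_q]_{P_1}-2[\gamma_q]\succeq\tfrac12A_q\succ0 .$$

Finally, $\Pr(d\in P)\le48\ell y_d$ for every $d$, including those in $P_0$. Lemma IV.2 gives the cost bound, and Lemma II.1 gives stability. ∎

The matrices $Z_q$ need not share a network, so $q$ may also enumerate operating points and line outages. For $F=1$, the theorem gives a constant-factor approximation of the least cost of exceeding a prescribed grid strength.

## V. Placement Across All Frequencies With Few Control Types

Devices with the same control and per-unit parameters share an index curve. We say that the candidates have **$T$ control types** if $\mathcal D$ splits into classes $\mathcal D_1,\dots,\mathcal D_T$ with

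$$b_{q,d}=\nu_{q,t}S_d\quad(d\in\mathcal D_t),\qquad\nu_{q,t}\ge0. \tag{11}$$

Sizes, sites and costs remain arbitrary within a class. We will round each class once for all values of its index.

### A. An Equivalent Network for One Control Type

Fix a set $U$ of devices and weights $x_d\in(0,1]$. A **level** is a number $\nu\in2^{\mathbb Z}$, and at this level we put $b_d=\nu S_d$. Call a vector $\beta$ **allowed** if, for all $d\in U$,

$$\frac{\beta_d}{x_dS_d}\in2^{\mathbb Z},\qquad\beta_d\le x_d\min\{b_d,1/G_{dd}\},\qquad\text{where }G=(Q+[\beta])^{-1}. \tag{12}$$

This construction resembles the effective-medium description of a random resistor network [17].

**Lemma V.1 (Equivalent Network).** *At each level there is a largest allowed vector $\beta^\nu$, computable in polynomial time. Call $d$* **saturated** *if $\beta_d^\nu<x_db_d$, and put $G=(Q+[\beta^\nu])^{-1}$. Then:*

1. *The vector $\beta^\nu/\nu$ is nonincreasing in $\nu$. In particular, a saturated device stays saturated at higher levels.*
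2. *If $d$ is saturated, then $2\beta^\nu_dG_{dd}>x_d$ and $b_dG_{dd}>1$.*
3. *For every diagonal $W\succeq0$,*

$$\sum_{d\in U}x_dc_d(Q+W)e_de_d^\top\preceq2Q+2W+3[\beta^\nu].$$

*Proof.* Start from $\beta_d=x_db_d$ and repeatedly halve an entry that violates (12). By (P1), the current vector always dominates every allowed vector. An entry is halved only while it exceeds $x_d/(Q^{-1})_{dd}$. The procedure therefore reaches the largest allowed vector in polynomial time.

For 1), let $\rho=\nu/\nu'<1$. Since $Q+\rho[\beta^{\nu'}]\succeq\rho(Q+[\beta^{\nu'}])$, the vector $\rho\beta^{\nu'}$ is allowed at level $\nu$.

For 2), saturation gives $2\beta^\nu_d\le x_db_d$. If also $2\beta_d^\nu G_{dd}\le x_d$, doubling this entry would give a larger allowed vector. Both inequalities follow.

For 3), the unsaturated devices contribute at most $[\beta^\nu]$. Let $H$ be the saturated set and $G'=(Q+W+[\beta^\nu])^{-1}$. By (3), $c_{d'}(Q+W)\le1/G'_{d'd'}$. Using (P1), part 2) and (P2),

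$$\sum_{d'\in H}G'_{dd'}\,x_{d'}c_{d'}(Q+W)\le\sum_{d'\in H}x_{d'}\frac{G_{dd'}}{G_{d'd'}}\le2\sum_{d'\in H}G_{dd'}\beta^\nu_{d'}\le2 .$$

By (P3), the saturated devices contribute at most $2(Q+W+[\beta^\nu])$. ∎

### B. One Rounding for All Index Values

Each device passes from unsaturated to saturated at most once. We test it only on the two sides of this transition.

**Theorem V.2 (Universal Rounding).** *Let $Q$ be a grounded Laplacian, $S_d>0$, $x_d\in(0,1]$ and $0<\nu_-\le\nu_+$. One can draw $P\subseteq U$ in polynomial time, with $\Pr(d\in P)\le13824\,x_d$, so that every outcome satisfies*

$$\sum_{d\in U}x_dc_d(Q+W)e_de_d^\top\preceq3Q+2W+400\,[b]_P,\qquad b=\nu S, \tag{13}$$

*simultaneously for all $\nu\in[\nu_-,\nu_+]$ and all diagonal $W\succeq0$.*

*Proof.* Consider the levels in $[\nu_-,2\nu_+]$, and put $A_\nu=Q+[\beta^\nu]$. We construct an $(864,49)$-round for the triples $(A_\nu,\nu S,\beta^\nu)$.

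Given $U'$ and $\delta$, put $\eta=\delta/72$. Sample $P'\subseteq U'$ independently with $p_d=12x_d/\eta<1$, and write $R_\nu=(A_\nu+\nu[S]_{P'})^{-1}$.

*Step 1: the tests.* If $d\in U'$ is unsaturated at some level, let $\nu_d$ be the highest such level. The first test is

$$\sum_{d'\in U'}(R_{\nu_d})_{dd'}\,\beta_{d'}^{\nu_d}\le\eta. \tag{14}$$

By (3), (12) and Lemma III.2, the sum has mean at most $\eta/6$.

For the second test, consider the random walk that moves from bus $i$ to bus $l\ne i$ with probability $-Q_{il}/Q_{ii}$ and otherwise stops. Let $h(d,d';Y)$ be the probability that the walk started at the bus of $d$ visits the bus of $d'$ strictly before any bus of the device set $Y$. The starting position counts as a visit.

If $d$ is saturated at some level, let $H_d$ be the set of devices of $U'$ that are saturated at the lowest such level. Put $Y_d=P'\cap H_d$. The second test is

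$$\sum_{d'\in H_d}x_{d'}\,h(d,d';Y_d)\le\eta. \tag{15}$$

We have $\sum_{d'\in Y_d}h(d,d';Y_d\setminus\{d'\})\le1$, since the events are disjoint. Taking expectations as in Lemma III.2 shows that the sum in (15) has mean at most $\eta/12$.

Let $V$ contain the devices that pass the tests that apply to them. Markov's inequality gives $\Pr(d\notin V)\le\frac16+\frac1{12}=\frac14$, so (8) holds. To prove (9), fix any level $\nu$.

*Step 2: unsaturated devices.* Let $X=\{d_1,\dots,d_m\}\subseteq V$ be unsaturated at $\nu$. Order it so that $\nu_k:=\nu_{d_k}$ satisfies $\nu_1\ge\dots\ge\nu_m\ge\nu$. By Lemma V.1, the matrix

$$\widehat R_{\nu'}:=\nu'R_{\nu'}=\big(Q/\nu'+[\beta^{\nu'}/\nu']+[S]_{P'}\big)^{-1}$$

is nondecreasing in $\nu'$ in the semidefinite order.

Put $z_k=\sum_{l\le k}x_{d_l}S_{d_l}e_{d_l}$. The devices $d_1,\dots,d_k$ are unsaturated at $\nu_k$, so (14) gives $e_{d_k}^\top\widehat R_{\nu_k}z_k\le\eta$. Therefore, with $z_0=0$ and $\nu_0=\nu_1$,

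$$z_k^\top\widehat R_{\nu_k}z_k\le z_{k-1}^\top\widehat R_{\nu_{k-1}}z_{k-1}+2\eta\,x_{d_k}S_{d_k}.$$

Sum over $k$, use $\widehat R_\nu\preceq\widehat R_{\nu_m}$, and multiply by $\nu$. This gives

$$\sum_{d,d'\in X}\beta^\nu_d(R_\nu)_{dd'}\beta^\nu_{d'}\le2\eta\,\beta^\nu(X).$$

By Lemma III.3, the unsaturated part of $[\beta^\nu]_V$ is at most $24\eta(A_\nu+[b]_{P'})$.

*Step 3: saturated devices.* Put $G=A_\nu^{-1}$ and $R=(A_\nu+\eta^{-1}[b]_{P'})^{-1}$. Let $d\in V$ be saturated at $\nu$. All devices in $H_d$ are then saturated at $\nu$. Define

$$w=\sum_{d'\in H_d}\beta^\nu_{d'}e_{d'},\qquad u=Rw.$$

For $o\in Y_d$, properties (P1) and (P2), formula (4) and Lemma V.1 give

$$u_o\le\frac{(Gw)_o}{1+\eta^{-1}b_oG_{oo}}\le\eta .$$

Let $G^\circ$ be the inverse of $A_\nu$ with the buses of $Y_d$ grounded. Since $A_\nu u\le w$, property (P2) yields

$$u\le\eta\mathbf 1+G^\circ w.$$

For the matrix $Q$ with these buses grounded, the ratio in (P1) equals $h(d,d';Y_d)$. Hence (P1) gives $G^\circ_{dd'}\le h(d,d';Y_d)G_{d'd'}$; both sides vanish if the bus of $d'$ is grounded. Since $\beta^\nu_{d'}G_{d'd'}\le x_{d'}$, test (15) implies

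$$\sum_{d'\in H_d}R_{dd'}\beta^\nu_{d'}=u_d\le2\eta .$$

For any two saturated devices $d,d'\in V$, either $d'\in H_d$ or $d\in H_{d'}$. Every saturated set $X\subseteq V$ therefore satisfies

$$\sum_{d,d'\in X}\beta^\nu_dR_{dd'}\beta^\nu_{d'}\le4\eta\,\beta^\nu(X).$$

By Lemma III.3, the saturated part of $[\beta^\nu]_V$ is at most $48\eta A_\nu+48[b]_{P'}$.

*Step 4: conclusion.* Steps 2 and 3 give $[\beta^\nu]_V\preceq\delta A_\nu+49[b]_{P'}$, which is (9). Lemma IV.3 now gives $P$ with the stated probabilities. Since $\beta^\nu\le b$,

$$[\beta^\nu]\preceq\tfrac14(Q+[\beta^\nu])+50[b]_P,$$

so $3[\beta^\nu]\preceq Q+200[b]_P$. Part 3) of Lemma V.1 proves (13) at every level, with $200$ in place of $400$. For any other $\nu$, use the level in $[\nu,2\nu)$ and the monotonicity of $c_d$ in $b_d$. ∎

### C. A Guarantee Independent of the Number of Bands

Write $D_q=D_q^+-D_q^-$ in terms of its positive and negative parts. The matrix $D_q^-$ is the net demand for support. Let $\mathrm{OPT}_\varepsilon$ be the value of (2) when every $D_q^-$ is multiplied by $1+\varepsilon$.

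**Theorem V.3 (Placement With $T$ Control Types).** *Let $Z_q=Q+D_q$ with a common grounded Laplacian $Q$, and let (11) hold. Let $0<\varepsilon\le1$, and suppose that the problem defining $\mathrm{OPT}_\varepsilon$ is feasible. A randomized polynomial-time algorithm returns a portfolio that always satisfies (1) and has*

$$\mathbb E\,\kappa(P)\le C\,\frac T\varepsilon\,\mathrm{OPT}_\varepsilon,$$

*where $C$ is an absolute constant.*

*Proof.* If $\mathrm{OPT}_\varepsilon=0$, return the empty portfolio. Otherwise apply Lemma IV.2 to the enlarged demand, obtaining $y,P_0,U,A_q,\gamma_q$.

Put $K=1200T/\varepsilon$ and $P_1=\{d\in U:Ky_d\ge1\}$. Apply Theorem V.2 to each type within $U\setminus P_1$, with $x=Ky$ and a range containing its positive values $\nu_{q,t}$. Inequality (13) is trivial for $\nu=0$. Let $P_2$ be the union of the outputs, and put $P=P_0\cup P_1\cup P_2$. Then $\Pr(d\in P)\le13824Ky_d$, which gives the cost bound.

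Fix a band, drop its index, and put $W=D^++[b]_{P_0}+2[\gamma]$. By (5),

$$Q+W=A+(1+\varepsilon)D^-\succ(1+\varepsilon)D^-,\qquad2\gamma_d\le3y_dc_d(Q+W).$$

Summing (13) over the types gives

$$2[\gamma]_{U\setminus P_1}\preceq\frac{9T}K(Q+W)+\frac{1200}K[b]_{P_2}\preceq\frac\varepsilon2(Q+W)+[b]_{P_2}.$$

Also $2[\gamma]_{P_1}\preceq[b]_{P_1}$. Hence

$$Q+D^++[b]_P\succeq\Big(1-\frac\varepsilon2\Big)(Q+W)\succ\Big(1-\frac\varepsilon2\Big)(1+\varepsilon)D^-\succeq D^- ,$$

which is (1). ∎

Refining the frequency grid therefore does not worsen this approximation factor. The existing GFL converters may all be different, since $T$ counts only the candidates' control types.

## VI. Illustrative Examples

Three analytical examples explain the role of the effective support, the logarithmic factor, and the sign assumption.

### A. One Bus With an Oversized Device

Take one bus and one band with $Z=-1$. Let there be a single candidate with cost $1$ and support $b>1$. Then $\mathrm{OPT}=1$. The usual convex relaxation of (1) can buy any fraction above $1/b$, so it underestimates the cost by an arbitrarily large factor. Condition (5) prevents this: $c_d(A)$ never exceeds the strength of the surrounding network.

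### B. A Network With Identical GFM Candidates

Dinur and Steurer [18] proved that, for every fixed $\eta>0$, approximating set cover within $(1-\eta)\ln N$ is NP-hard, where $N$ is the instance size. We encode the elements of such an instance as frequency bands.

**Theorem VI.1 (The Logarithm Is Necessary).** *For every fixed $\eta>0$, approximating (2) within $(1-\eta)\ln F$ is NP-hard. This holds under Assumption 2, even if all candidates have unit cost, equal capacity and the same constant index bound.*

*Proof.* Given a set-cover instance with $F$ elements, create a bus for every element $q$ and every set $s$. Let $E$ be the adjacency matrix of the bipartite incidence graph on these $n$ buses. Put $g=3n^2$, $Q=gI-E$ and

$$G=Q^{-1}=\sum_{k\ge0}E^k/g^{k+1}.$$

The entries of $E^k$ are at most $n^k$. Thus $G_{ss}\le2/g$. Moreover, $G_{qs}\ge g^{-2}$ if $q\in s$, and $G_{qs}\le2n^3/g^4$ otherwise.

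Place a candidate with $b=g$ at each set bus. In band $q$, let $D_q$ have the single nonzero entry $-m_q$ at bus $q$, where

$$1/m_q=G_{qq}-1/(4g^3)>0.$$

Then (1) holds in band $q$ exactly when $G_{qq}-(G_P)_{qq}>1/(4g^3)$.

If $P$ contains a set covering $q$, then (4) and (P1) show that this difference is at least $1/(3g^3)$. Otherwise, Lemma III.1 bounds it by $4n^7/g^7<1/(4g^3)$. The admissible portfolios are therefore exactly the set covers, and $F\le N$. ∎

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the order of the factor in Theorem IV.4 is optimal. Since this example has $T=1$, it also shows that a factor depending only on $T$ is impossible without the reserve in Theorem V.3.

### C. Candidates With Negative Bounds

Take one bus, two bands, and positive integers $s_d$ and $t$. Let

$$Z_1=\tfrac12-t,\qquad Z_2=\tfrac12+t,\qquad b_{1,d}=s_d,\qquad b_{2,d}=-s_d.$$

A portfolio is admissible exactly when $\sum_{d\in P}s_d=t$. This is the subset-sum problem. With unrestricted signs, even finding an admissible portfolio is NP-hard, regardless of cost.

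## VII. Conclusions

This paper studied the least-cost placement of heterogeneous GFM devices in an inductive network, using declared passivity indices. When the candidates' bounds are nonnegative in $F$ bands, the certificate can be met in randomized polynomial time at an expected cost of $O(\log 2F)$ times the minimum. This order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With $T$ control types and a reserve $\varepsilon$ in the benchmark, the factor is $O(T/\varepsilon)$. Neither factor depends on the size or topology of the network.

The benchmark uses only the declared indices, so full device models may permit cheaper portfolios. The algorithms have not been tested numerically. Reducing the constants, using the imaginary-axis index of [4], and finding the best dependence on $T$ and $\varepsilon$ remain open.

## References

[1] C. Yang, L. Huang, H. Xin, and P. Ju, "Placing grid-forming converters to enhance small signal stability of PLL-integrated power systems," *IEEE Trans. Power Syst.*, 2021, arXiv:2007.03997.

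[2] H. Xin *et al.*, "How many grid-forming converters do we need? A perspective from small signal stability and power grid strength," *IEEE Trans. Power Syst.*, 2025.

[3] "Optimal planning of system strength resources to meet minimum system strength requirements," arXiv:2612.12115, 2026.

[4] L. Luo, L. Huang, H. Chen, R. Leng, Z. Hou, K. Zhuang, and H. Xin, "Impacts of heterogeneous grid-forming devices on power system dynamics quantified by DW shells," arXiv:2608.21984, 2026.

[5] X. Zhou, R. Wang, W. Li, and Z. Zhang, "Maximizing the smallest eigenvalue of grounded Laplacian matrix," arXiv:2110.12576.

[6] A. Clark, Q. Hou, L. Bushnell, and R. Poovendran, "Maximizing the smallest eigenvalue of a symmetric matrix: A submodular optimization approach," *Automatica*, 2018, arXiv:1709.02212.

[7] A. Wigderson and D. Xiao, "Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications," *Theory Comput.*, vol. 4, 2008.

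[8] A. Kolla, Y. Makarychev, A. Saberi, and S.-H. Teng, "Subgraph sparsification and nearly optimal ultrasparsifiers," in *Proc. STOC*, 2010, arXiv:0912.1623.

[9] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. SODA*, 2000.

[10] K. Varadarajan, "Weighted geometric set cover via quasi-uniform sampling," in *Proc. STOC*, 2010.

[11] L. Huang, D. Wang, X. Wang, H. Xin, P. Ju, K. H. Johansson, and F. Dörfler, "Gain and phase: Decentralized stability conditions for power electronics-dominated power systems," *IEEE Trans. Power Syst.*, vol. 39, no. 6, pp. 7240–7256, 2024.

[12] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[13] Y. Ma, R. Garnett, and J. Schneider, "Σ-optimality for active learning on Gaussian random fields," in *Proc. NIPS*, 2013.

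[14] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[15] V. Maz'ya, *Sobolev Spaces*, 2nd ed. Springer, 2011.

[16] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory Comput.*, vol. 8, 2012.

[17] S. Kirkpatrick, "Percolation and conduction," *Rev. Mod. Phys.*, vol. 45, 1973.

[18] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.
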